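# The Price of Anonymity in Asynchronous Federated Optimization with Heterogeneous Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Secure aggregation over all clients hides from the server which client holds which data. Asynchronous training avoids waiting for slow clients. We determine how much of these two benefits can be had together. Call a protocol $\delta$-anonymous if permuting the local objectives changes the law of the server's view by at most $\delta$ in total variation. We show that its optimal training time is set by the root-mean-square response time of the slowest $\delta$-fraction of the $n$ clients. This holds for every profile of arrival probabilities, for both strongly convex, smooth objectives and convex, nonsmooth objectives. The lower bound, proved in polynomial dimension, allows arbitrary local work, added noise and a trusted aggregator. It is attained up to a subpolynomial factor by a new method that uses only secure sums and private coins and does not know the arrival probabilities. For $\delta<1/(32n)$, synchronous training is optimal up to constants on every schedule.

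## 1 Introduction

In federated learning (FL), $n$ clients and a server cooperate to solve
$$\min_{x\in\mathbb R^d}\ f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$
where only client $i$ can evaluate $f_i$. The simplest private solution is synchronous. All clients compute a gradient at the same point, and secure aggregation [2] releases the sum. The server may learn much about $f$, but its view does not depend on who holds which $f_i$. The cost is that every step waits for the slowest client.

Asynchronous methods remove this wait, and some are designed to run on top of secure aggregation [13, 18]. Our starting point is the method AREA of Iakovidou and Kim [6]. In their model, client $i$ arrives at each iteration with probability $p_i$. For nonsmooth objectives, their rate depends on the average $\bar q=\frac1n\sum_i1/p_i$. For strongly convex objectives it depends on $p_{\min}$, which they attribute to a message format chosen for privacy. This raises a question about all methods: *does privacy itself force a dependence on the slowest client?*

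We answer it for anonymity, a basic consequence of aggregating over all clients. Order the clients so that $p_{\min}=p_1\le\dots\le p_n$. For a permitted leakage $\delta$, define
$$\chi=\max\{1,\lceil\delta n\rceil\},\qquad q_\delta=\max_{m\le\chi}\frac1{p_m}\sqrt{\frac m\chi},\qquad \bar q_\delta=\max_{m\le\chi}\frac{m}{\chi p_m}.$$
Within a factor $1+\log\chi$, the quantities $q_\delta$ and $\bar q_\delta$ are the root mean square and the mean of $1/p_i$ over the $\chi$ slowest clients.

**Contributions.**

- We prove that every $\delta$-anonymous protocol pays order $q_\delta$ iterations for each round that an optimal synchronous method needs. The proof watermarks the objectives, so that progress made without a client reveals objectives that this client cannot hold.
- We introduce Secret Hierarchical Asynchronous DEscent (SHADE), which matches this bound up to a subpolynomial factor for every $\delta\le1/256$ and every $(p_i)$.
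- For $\delta<1/(32n)$, we show that asynchrony gains at most a constant factor on any schedule.
- We show that the dependence on $\bar q$ obtained in [6] cannot be kept under anonymity. With noisy gradients, a factor $1/p_{\min}$ is unavoidable even for constant $\delta$.

**Table 1.** Iterations needed for accuracy $\epsilon$. The factor $\Xi$ is defined in (3).

| Objectives | Lower bound | Attained by |
|---|---|---|
| Strongly convex, smooth | $1/p_{\min}+q_\delta\sqrt\kappa\log(1/\epsilon)$ | SHADE, up to $\Xi$ |
| Convex, Lipschitz, proximal steps allowed | $q_\delta/\epsilon$ | SHADE, up to $\Xi$ |
| Convex, Lipschitz, $M$ subgradients per arrival | $\bar q_\delta/(M\epsilon^2)$ | synchronous subgradient method if $M=1$ and $\delta\le1/n$, up to $\log n$ |

**Notation.** We write $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$. Norms are Euclidean, the initial model is $0$, and $n\ge2$. The letters $c,C$ denote positive absolute constants.

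## 2 Related Work

**Asynchronous optimization.** Optimal time complexities without a privacy constraint are given in [22, 21, 10]. Their heterogeneous lower bounds involve the slowest worker, but they assume smoothness only of $f$, so one worker may carry all the difficulty. We assume regularity of each $f_i$, as [6] does. A single client then carries only a $1/n$ share, and the full wait is caused by anonymity.

**Secure aggregation over many rounds.** Sums over changing sets of clients, or at inconsistent models, can expose individual updates [8, 14]. Closest to our question, So et al. [19] characterize the client selections that prevent linear reconstruction when local updates stay fixed. Their necessity result concerns selection rules for plain sums. It does not bound the running time of general protocols. To our knowledge, no earlier work does so under anonymity.

**Techniques.** Our hard instances start from the alternating chains of [1], the flat, randomly rotated links and independent groups of [23], and the max function of [12]. The watermarks adapt fingerprinting from differential privacy [3, 5]. Oracle lower bounds under differential privacy appear in [11].

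SHADE combines accelerated proximal steps [9], gradient-corrected subproblems [17] and recursive preconditioning [20]. Its closest predecessor is the sample reuse of Jin et al. [7], who need $\tilde O(\sqrt{\kappa/k})$ full gradients given $\tilde O(k)$ sampled components. We apply that idea at many scales at once, using random rounding in the manner of [15].

## 3 SHADE: An Anonymous Method for Asynchronous Federated Optimization

Let each $f_i$ be $L$-smooth and $\mu$-strongly convex, with $\kappa=L/\mu$. A random set of $k$ clients preconditions the problem down to curvature about $L/k$. Such a set is unlikely to contain any of the $\delta n/k$ slowest clients. If membership is secret, rounds that concern only this set can close without those clients, because they would have submitted zeros. SHADE nests such sets.

**Parameters.** Let $\Gamma=\max\{C_0,n,d,\kappa,1/\epsilon\}$ for a large absolute constant $C_0$, and put
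$$\Lambda=\log\Gamma,\quad D=\max\Big\{1,\Big\lceil\sqrt{\tfrac{\log\chi}{\log\Lambda}}\Big\rceil\Big\},\quad b=\chi^{1/D},\quad T=\lceil20(D+1)^2\Lambda\rceil .$$
Set $w_0=1/n$ and $\lambda_0=\mu$. For $1\le j\le D$, set $w_j=b^{j-D}$ and $\lambda_j=\lambda_{j-1}+68Lw_j$. Let $\kappa_j=\lambda_{j+1}/\lambda_j$ for $j<D$ and $\kappa_D=T$. Finally, let
$$N_j=\lceil T\sqrt{\kappa_j}\rceil,\qquad \varepsilon_j=\Gamma^{-5(j+1)^2},\qquad m_j=\Big\lfloor\frac{\delta nw_j}{2DT^j}\Big\rfloor .$$

**Secret sets.** Take the complete $T$-ary tree of depth $D$, in which node $v$ has children $v1,\dots,vT$. The root has $S_v=[n]$. If $v$ has depth $j$, each member of $S_v$ joins each $S_{vt}$ independently with probability $w_j/w_{j+1}$. Define
$$h_i(x)=f_i(x)-\langle\nabla f_i(0),x\rangle-\tfrac\mu2\|x\|^2,\qquad H_v=w_j\sum_{i\in S_v}h_i,$$
$$x_v(g)=\arg\min_x\ H_v(x)+\tfrac{\lambda_j}2\|x\|^2-\langle g,x\rangle.\tag{2}$$
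The solution of (1) is $x_{\rm root}(-\nabla f(0))$.

**Rounds.** In a *level-$j$ round*, the server posts a point $y$ and a node $v$ of depth $j$. It requests $\nabla H_{vt}(y)-\nabla H_v(y)$ for some $t$ or, at a leaf, $\nabla H_v(y)$. Either request is a sum $\sum_i\zeta_i\nabla h_i(y)$ in which client $i$ knows $\zeta_i$, and $\zeta_i=0$ outside $S_v$. The round ignores a set $I_j$ of $m_j$ clients. Once all other clients have submitted, secure aggregation releases their sum.

**Algorithm 1: SHADE (server)**

1. Wait until every client has arrived $T$ times, and obtain $\nabla f(0)$ by secure aggregation.
2. Let $I_j$ consist of the $m_j$ clients whose $T$-th arrival came last.
3. Output Solve$({\rm root},-\nabla f(0))$.

*Solve$(v,g)$, for $v$ of depth $j$.* If $g=0$, return $0$. Otherwise set $x=z=0$, repeat the following $N_j$ times, and return $x$.

1. Set $y=(\sqrt{\kappa_j}\,x+z)/(\sqrt{\kappa_j}+1)$.
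2. If $j=D$, set $x^+=y-(\nabla H_v(y)+\lambda_Dy-g)/(T\lambda_D)$.
3. If $j<D$, set $a=g+(\lambda_{j+1}-\lambda_j)y$ and $y_0=0$. For $t=1,\dots,T$, compute
$$y_t=\text{Solve}\big(vt,\ a+\nabla H_{vt}(y_{t-1})-\nabla H_v(y_{t-1})\big).$$
Let $x^+$ be the point nearest to $y_T$ in a cubic grid of width $\varepsilon_j\Gamma^{-4}\|g\|/\lambda_j$ with a fresh uniform shift.
4. Set $z\gets\sqrt{\kappa_j}\,x^+-(\sqrt{\kappa_j}-1)x$, and then $x\gets x^+$.

**Algorithm 2: SHADE (client $i$)**

1. Compute and store $\nabla f_i(0)$, and submit it on first arrival. Choose the sets $S_v$ containing $i$ with private coins.
2. On each arrival, submit the prepared message if its round is still waiting for $i$.
3. Read the open round and prepare $\zeta_i\nabla h_i(y)$.

**Remark 1.** A client evaluates one gradient per arrival and submits a message even when $\zeta_i=0$. Its visible behavior is therefore independent of its memberships.

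## 4 Theoretical Results

A *schedule* is a sequence $J_1,J_2,\dots\in\{0,1,\dots,n\}$. Client $J_k$ arrives at iteration $k$, and $J_k=0$ denotes a server event. Except in Section 4.3, we follow [6] and take the $J_k$ IID with $\Pr(J_k=i)=p_i>0$ for $i\in[n]$.

**Definition 2 (protocol).** A trusted *aggregator* has secret memory and secret coins. At time $0$ it publishes a message $V_0$, and every client starts a job. At iteration $k\le K$:

1. The arriving client delivers all oracle answers from its job to the aggregator.
2. The aggregator publishes an arbitrary message $V_k$.
3. The arriving client starts a new job.

The server's *view* is $\mathcal V_k=(V_0,J_1,V_1,\dots,J_k,V_k)$, and the output $\hat x$ is a function of $\mathcal V_K$.

A job started at time $k$ makes at most $M$ queries. Each is a function of the client's index, its own earlier answers and $\mathcal V_k$. A query $(x,\alpha)$ with $\alpha\ge0$ returns the *evaluation point* $y=\operatorname{prox}_{\alpha f_i}(x)$, the value $f_i(y)$, and the least-norm subgradient at $y$. For $\alpha=0$ we have $y=x$.

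The aggregator can implement buffers, secure sums, shuffling, secret sampling and added noise. Thus FedBuff and AREA are protocols. The substantive restriction is that the server sees the information from which clients choose their queries, as it does when it distributes the model.

**Definition 3 (anonymity).** Let $\Pr_\pi$ refer to the run in which client $\pi(a)$ holds $f_a$. A protocol is *$(\rho,\delta)$-anonymous* if, for every instance in the class, every permutation $\pi$ and every event $E$,
$$\Pr\nolimits_{\rm id}(\mathcal V_K\in E)\le e^\rho\Pr\nolimits_\pi(\mathcal V_K\in E)+\delta .$$
It is *$\delta$-anonymous* if $\rho=0$.

Our upper bounds have $\rho=0$, and our lower bounds allow any $\rho\ge0$. We study two classes.

**Assumption 4.** Each $f_i$ is $L$-smooth and $\mu$-strongly convex, with $\kappa\ge4$. An output is *accurate* if $\|\hat x-x^\star\|\le\epsilon\|x^\star\|$, where $\epsilon\le1/100$.

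**Assumption 5.** Each $f_i$ is convex and $B$-Lipschitz, and $f$ has a minimizer of norm at most $R$. An output is *accurate* if $f(\hat x)-f^\star\le\epsilon BR$.

A protocol is accurate if its output is accurate with probability at least $3/4$ on every instance. We call $d$ *large* if $d\ge P\cdot(1+\rho+\log KM)$. Here $P$ is a fixed polynomial in $n$, $1/\epsilon$ and, under Assumption 4, $\kappa$. The gap between our bounds is
$$\Xi=\Lambda^{C}\exp\big(C\sqrt{\log\chi\,\log\Lambda}\big).\tag{3}$$
For every fixed $\tau>0$, this is at most $\chi^\tau$ times a power of $\Lambda$.

**Example 6.** Let the response times follow a power law, $1/p_m\propto m^{-\tau}$. If $\tau\le1/2$, then $q_\delta=1/p_\chi$, an upper quantile. If $\tau\ge1/2$, then $q_\delta=1/(p_{\min}\sqrt\chi)$.

### 4.1 Results for strongly convex and smooth functions

Lower bounds are proved in Appendix A and upper bounds in Appendix B.

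**Theorem 7.** *Let Assumption 4 hold and let $0\le\delta\le1/256$.*

*(i) If $d$ is large, every accurate $(\rho,\delta)$-anonymous protocol has*
$$K\ge c\Big(\frac1{p_{\min}}+q_\delta\sqrt\kappa\log\frac1\epsilon\Big).$$

*(ii) In every dimension, SHADE is $\delta$-anonymous, even conditionally on the schedule. It is accurate once*
$$K\ge\Xi\Big(\frac1{p_{\min}}+q_\delta\sqrt\kappa\Big).$$

**Dependency on $\delta$.** The bounds involve only the $\chi$ slowest clients. Also $q_\delta\ge1/(p_{\min}\sqrt\chi)$, so running $S\gg1$ times faster than the pace of the slowest client costs leakage of order $S^2/n$ or more. The parameter $\rho$ affects only the dimension threshold. The multiplicative slack used in differential privacy therefore buys no time in high dimension.

**Stochastic gradients.** Noise makes the slowest client matter even for constant $\delta$.

**Theorem 8.** *Suppose that queries return only unbiased stochastic gradients of variance at most $\sigma^2$, and that permutations move each oracle with its objective. If $d\ge n$ and $\delta\le1/8$, every $(\rho,\delta)$-anonymous protocol has a quadratic instance under Assumption 4 with*
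$$\mathbb E\|\hat x-x^\star\|^2\ge\frac{e^{-\rho}\sigma^2}{32\mu^2nMp_{\min}K}.$$

### 4.2 Results for convex and nonsmooth functions

**Theorem 9.** *Let Assumption 5 hold, with $0\le\delta\le1/256$ and $\epsilon\le1/(2000\sqrt\chi)$.*

*(i) If $d$ is large, every accurate $(\rho,\delta)$-anonymous protocol has $K\ge cq_\delta/\epsilon$.*

*(ii) SHADE applied to regularized Moreau envelopes, with $\kappa=1+2/\epsilon^2$, is $\delta$-anonymous. It is accurate once $K\ge\Xi q_\delta/\epsilon$.*

*(iii) If $d$ is large and all queries have $\alpha=0$, every accurate $(\rho,\delta)$-anonymous protocol also has $K\ge c\bar q_\delta/(M\epsilon^2)$.*

**Comparison with existing methods.** With exact subgradients, $M=1$ and a constant rate of server events, AREA is accurate after $O(\bar q/\epsilon^2)$ iterations [6, Section 4.2]. If one client is much slower than the rest, then $\bar q\approx1/(np_{\min})$, while $\bar q_\delta\ge1/(\chi p_{\min})$. AREA then beats every $\delta$-anonymous protocol with the same oracle budget by a factor of order $\min\{n,1/\delta\}$. For such profiles and large $n$ and $d$, its leakage is therefore bounded below by an absolute constant, however its aggregation is implemented.

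### 4.3 Results for arbitrary schedules

An *epoch* is an interval of iterations in which every client arrives.

**Theorem 10.** *Fix any schedule, and let $E$ be the largest number of disjoint epochs among its first $K$ iterations. Let $\delta<1/(32n)$ and let $d$ be large. If an accurate $(\rho,\delta)$-anonymous protocol exists, then*
$$E\ge\big\lfloor\tfrac1{16}\sqrt\kappa\log\tfrac1\epsilon\big\rfloor\ \text{ under Assumption 4},\qquad E\ge\big\lfloor\tfrac1{200\epsilon}\big\rfloor\ \text{ under Assumption 5}.$$
*Conversely, a synchronous $0$-anonymous protocol is accurate after $C\sqrt\kappa\log(1/\epsilon)$ and $C/\epsilon$ epochs, respectively.*

## 5 Conclusion

An anonymous federation trains at the pace of its slowest $\delta$-fraction. Below leakage of order $1/n$, it can do no better than synchronous training. Three questions remain open: removing the factor $\Xi$, matching Theorem 9(iii) for $\delta\gg1/n$, and finding the joint optimal rate with noisy gradients. SHADE establishes achievability, and its constants are not intended for practice.

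## A Proofs of the lower bounds

### A.1 Preliminaries

**Lemma 11.** *Let $U$ be a uniformly random orthonormal family of at most $d/2$ vectors. Let a unit vector $z$ and a list $W$ of vectors be fixed linear combinations of $U$, with $z\perp W$. If $x$ is a function of $W$ and of randomness independent of $U$, then*
$$\Pr(|\langle z,x\rangle|>\eta\|x\|)\le2e^{-d\eta^2/4}.$$

*Proof.* By rotation invariance, given $W$, the vector $z$ is uniform on the unit sphere of $W^\perp$. This space has dimension at least $d/2$, so the standard spherical cap bound applies. ∎

The next lemma turns evidence about who cannot hold an objective into leakage.

**Lemma 12.** *Consider a $(\rho,\delta)$-anonymous protocol and a random instance in the class, determined by $U$. Let $\mathcal B\subseteq[n]^2$ be a function of $U$ and the view. Call $\pi$ refuted if $(a,\pi(a))\in\mathcal B$ for some $a$. Suppose that, for some $h\ge1$:*

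*(a) for every $\pi$, $\Pr_\pi(\pi\text{ is refuted})\le e^{-\rho}/(32n)$;*

*(b) $\Pr_{\rm id}(|\mathcal B|\ge h/2)\ge1/4$.*

*Then $\delta\ge\frac1{32}\min\{1,h/n\}$.*

*Proof.* Fix $\mathcal B$ and put $\nu=|\mathcal B|/n$. For uniform $\pi$, let $X=\#\{a:(a,\pi(a))\in\mathcal B\}$. Then $\mathbb EX=\nu$ and
$$\mathbb EX^2\le\nu+\frac{|\mathcal B|^2}{n(n-1)}\le\nu+2\nu^2.$$
Hence $\Pr(X>0)\ge\nu/(1+2\nu)$. By (b), the view under the identity refutes an independent uniform $\pi$ with probability at least $\frac1{16}\min\{1,h/n\}$.

Apply Definition 3 for each fixed $U$ and $\pi$, and average. By (a), the same probability is at most $1/(32n)+\delta$. Since $h\ge1$, the claim follows. ∎

### A.2 Watermarked chains

Fix positive integers $N$ and $r\le n/2$, and let $s=\lfloor n/(2r)\rfloor\ge n/(4r)$. For a small constant $c$, put
$$\gamma=\frac{c\,\epsilon^2}{nN^2\kappa},\qquad \eta=\frac{\gamma^2}{2n},\qquad\omega(x)=4\gamma\sqrt{1+\|x\|^2},$$
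where $\kappa$ is read as $1$ under Assumption 5.

Choose $2r$ disjoint sets $A_{g,0},A_{g,1}\subseteq[n]$ of size $s$, two for each *group* $g\in[r]$. Write $A_{g,\ell}=A_{g,\ell\bmod2}$. Let $U$ be a uniformly random orthonormal family consisting of

- directions $u_{g,\ell}$, for $0\le\ell<2N$;
- watermarks $\xi_{a,\ell}$, for $1\le\ell<2N$ and $a\in A_{g,\ell}$.

Set $v_{a,\ell}=u_{g,\ell-1}-u_{g,\ell}+\gamma\xi_{a,\ell}$. For $a$ in group $g$, define
$$f_a(x)=\Psi(x)+\mathbb 1_{a\in A_{g,0}}\,\phi\big(|\langle u_{g,0},x\rangle-1|\big)+\sum_{\substack{1\le\ell<2N\\ a\in A_{g,\ell}}}\phi\Big(\big(|\langle v_{a,\ell},x\rangle|-\omega(x)\big)_+\Big).$$
Objectives in no group equal $\Psi$. The $\ell$-th summand is called *link* $\ell$. The two classes use the following choices.

- Under Assumption 4, $\phi(t)=Lt^2/16$ and $\Psi(x)=\mu\|x\|^2$.
- Under Assumption 5, $\phi(t)=t$ and $\Psi(x)=N\omega(x)+3\sqrt N(\|x\|-R)_+$, with $R=\sqrt{2Nr}$ and $B=5\sqrt N$. Other values of $B,R$ follow by rescaling.

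We say that $x$ *sees* $u_{g,\ell}$ if $|\langle u_{g,\ell},x\rangle|>\gamma\|x\|$, and that $x$ *carries* $\xi_{a,\ell}$ if $|\langle\xi_{a,\ell},x\rangle|>\eta\|x\|$. Group $g$ is *solved* if $\hat x$ sees some $u_{g,\ell}$ with $\ell\ge N$.

**Lemma 13.** *Suppose that*
$$N\le\tfrac1{16}\sqrt{\kappa/r}\,\log\tfrac1\epsilon\quad\text{or}\quad N\le\frac1{200\epsilon\sqrt r},\tag{4}$$
*under Assumption 4 or 5 respectively. Then the instance lies in the class, also after deleting any links. With all links present, an accurate output solves more than $r/2$ groups.*

*Proof.* Apart from $\Psi$, each $f_a$ has at most $N$ terms. Their vectors are pairwise orthogonal and have norm at most $\sqrt{2+\gamma^2}$. Write $x_{g,\ell}=\langle u_{g,\ell},x\rangle$.

*Smooth case.* The gradient of $f_a$ is locally Lipschitz, so it suffices to bound the Hessian almost everywhere. Where $\psi=|\langle v_{a,\ell},x\rangle|-\omega(x)$ is positive, the link has Hessian
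$$\tfrac L8\big(\nabla\psi\nabla\psi^{\top}-\psi\nabla^2\omega\big),\qquad 0\preceq\psi\nabla^2\omega\preceq8\gamma I.$$
Therefore
$$(2\mu-N\gamma L)I\preceq\nabla^2f_a\preceq\Big(2\mu+\tfrac L8\big(\sqrt{2+\gamma^2}+4\gamma\sqrt N\big)^2\Big)I,$$
and both bounds lie in $[\mu,L]$.

Let $\beta=Ls/(8n)\ge L/(32r)$, and compare $f$ with
$$Q(x)=\mu\|x\|^2+\frac\beta2\sum_g\Big[(x_{g,0}-1)^2+\sum_{\ell=1}^{2N-1}(x_{g,\ell-1}-x_{g,\ell})^2\Big].$$
Substitution in the optimality conditions shows that $Q$ is minimized at $x^Q=\sum_{g,\ell}y_\ell u_{g,\ell}$, where
$$y_\ell=\frac{\cosh((2N-\frac12-\ell)\theta)}{\cosh((2N+\frac12)\theta)},\qquad 2\cosh\theta-2=\frac{2\mu}\beta .$$
Here $\theta\le8\sqrt{r/\kappa}$, so (4) gives $e^{-N\theta}\ge\sqrt\epsilon$. Thus $y_0\ge\sqrt\epsilon$ and $y_{\ell+N}\ge\sqrt\epsilon\,y_\ell$. The latter implies $\sum_{\ell\ge N}y_\ell^2\ge\frac\epsilon2\sum_\ell y_\ell^2$.

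The gradient of each link differs from that of its quadratic counterpart by at most $CL\gamma(1+\|x\|)$. By strong convexity,
$$\|x^\star-x^Q\|\le C\kappa N\gamma(1+\|x^Q\|)\le\epsilon\|x^Q\|.$$
An accurate output therefore satisfies $\|\hat x-x^Q\|\le3\epsilon\|x^Q\|$. If at least $r/2$ groups were unsolved, projecting on their directions with $\ell\ge N$ would give
$$\|\hat x-x^Q\|\ge\tfrac{\sqrt\epsilon}2\|x^Q\|-\sqrt{rN}\,\gamma\|\hat x\|\ge\big(\tfrac{\sqrt\epsilon}2-\epsilon\big)\|x^Q\|.$$
This is a contradiction for $\epsilon\le1/100$.

*Lipschitz case.* A link plus one copy of $\omega$ equals $\max\{|\langle v_{a,\ell},x\rangle|,\omega(x)\}$. So, without the penalty $3\sqrt N(\|x\|-R)_+$, each $f_a$ is convex and $2\sqrt N$-Lipschitz. With it, $f_a$ is $B$-Lipschitz and every minimizer of $f$ has norm at most $R$.

Evaluating at $\sum_{g,\ell}u_{g,\ell}$ gives $f^\star\le8N\gamma R$. By (4), $\epsilon BR\le0.036$. An accurate output thus has $f(\hat x)\le1/20$, and hence $\|\hat x\|\le R+1$.

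By the triangle inequality along links $1,\dots,N$, an unsolved group contributes at least $\frac sn(1-CN\gamma R)\ge\frac1{8r}$ to $f(\hat x)$. All terms are nonnegative, so $r/2$ unsolved groups would give $f(\hat x)\ge1/16$. ∎

### A.3 Tracing

We use the following *locality* property. If $y$ sees neither $u_{g,\ell-1}$ nor $u_{g,\ell}$, then $|\langle v_{a,\ell},y\rangle|\le3\gamma\|y\|<\omega(y)$, so link $\ell$ vanishes near $y$. Moreover, two convex functions give the same answer to a query if they agree near the evaluation point that one of them returns.

Fix a group and drop its index. For $0\le\ell<2N$, we define a set $X_\ell(t)$ as follows. Replay every client $i\in[n]$ against the view $\mathcal V_t$, once for each objective $f_a$ with $a\in A_{\ell+1}$, after deleting that objective's links above $\ell$. Let $X_\ell(t)$ contain all evaluation points of jobs started by time $t$, together with $\hat x$ if $t=K$. By parity, the replayed objectives contain only links below $\ell$.

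Let $t_\ell$ be the first $t$ at which a point of $X_\ell(t)$ sees $u_\ell$, or $\infty$ if there is none. If $\ell\ge1$ and $t_\ell<\infty$, let $a_\ell$ be the least $a\in A_\ell$, if any, such that a point of $X_\ell(t_\ell)$ carries $\xi_{a,\ell}$. These quantities are computed from $U$ and the view, without knowledge of $\pi$.

**Lemma 14.** *Let $d$ be large, let (4) hold, and fix $\pi$. With probability at least $1-e^{-\rho}/(32n)$, the following holds in every group. Whenever $\ell\ge1$ and $t_\ell<\infty$, the index $a_\ell$ exists, $t_{\ell-1}<t_\ell$, and client $\pi(a_\ell)$ arrives in $(t_{\ell-1},t_\ell]$.*

*Proof.* We couple several runs with the same $U$, coins and schedule. Run $\mathsf H_\ell$ deletes all links above $\ell$ in the group. For $\ell\ge1$ and $a\in A_\ell$, run $\mathsf H_{\ell,a}$ also deletes link $\ell$ of $f_a$. The *points* of either run are its evaluation points and the set $X_\ell(K)$ computed from its view. There are at most $Cn^2KM$ of them.

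These points depend on $U$ only through the vectors $u_{g,0}$ and the undeleted link vectors. In $\mathsf H_\ell$, all those vectors are orthogonal to each $u_{\ell'}$ with $\ell'>\ell$. For $\ell\ge1$ they are also orthogonal to
$$z_\ell=\Big(\gamma u_\ell+\sum_{a\in A_\ell}\xi_{a,\ell}\Big)\Big/\sqrt{s+\gamma^2}.$$
In $\mathsf H_{\ell,a}$ they are orthogonal to $\xi_{a,\ell}$.

By Lemma 11, $|\langle z,x\rangle|\le\eta\|x\|$ for every listed unit vector $z$ and every point $x$ of the corresponding run, except with probability $Cn^3N^2KMe^{-d\eta^2/4}$. For large $d$ this is at most $e^{-\rho}/(32n)$. Assume from now on that all these inequalities hold. The times $t_\ell$ refer to the true view.

*Step 1: the true run and $\mathsf H_\ell$ give the same answers in all jobs started before $t_\ell$.* Consider the first differing answer, in a job started at time $t$. The two runs share $\mathcal V_t$. Let $y$ be the evaluation point in $\mathsf H_\ell$.

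The point $y$ sees no $u_{\ell'}$ with $\ell'>\ell$. By locality, the difference must come from link $\ell+1$. So the objective belongs to $A_{\ell+1}$ and $y$ sees $u_\ell$. Then $y\in X_\ell(t)$, whence $t_\ell\le t$. In particular, the two views agree through time $\min\{t_\ell,K\}$.

*Step 2: $a_\ell$ exists.* Let $x\in X_\ell(t_\ell)$ see $u_\ell$. By Step 1, $x$ is a point of $\mathsf H_\ell$. The bound for $z_\ell$ gives
$$\Big|\sum_{a\in A_\ell}\langle\xi_{a,\ell},x\rangle\Big|>\big(\gamma^2-\eta\sqrt{s+\gamma^2}\big)\|x\|\ge n\eta\|x\|.\tag{5}$$
So $x$ carries one of these watermarks.

*Step 3: its holder arrived in time.* Put $a=a_\ell$. No point of $\mathsf H_{\ell,a}$ carries $\xi_{a,\ell}$. Hence the views of $\mathsf H_\ell$ and $\mathsf H_{\ell,a}$ first differ at some time $k\le t_\ell$.

In jobs started before $k$, all clients other than $\pi(a)$ behave identically in these two runs. So some job of $\pi(a)$, started at a time $t$ and delivered in $(t,k]$, has different answers in them.

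Suppose $t<t_{\ell-1}$. By Step 1 for both $\ell$ and $\ell-1$, the runs $\mathsf H_\ell$ and $\mathsf H_{\ell-1}$ share $\mathcal V_t$ and the answers of this job. Client $\pi(a)$ has the same objective and the same $\mathcal V_t$ in $\mathsf H_{\ell-1}$ and $\mathsf H_{\ell,a}$, so its answers also agree in those two runs. This is a contradiction. Thus $t_{\ell-1}\le t$, and the delivery falls in $(t_{\ell-1},t_\ell]$. ∎

Let $Z_N$ be the minimum, over $0\le t_0\le\dots\le t_N\le K$, of the number of clients absent from at least one interval $(t_{\ell-1},t_\ell]$. It depends only on the schedule.

**Lemma 15.** *Let $d$ be large, let (4) hold, and suppose $\Pr(Z_N\ge m)\ge3/4$ for an integer $m\ge1$. Then every accurate $(\rho,\delta)$-anonymous protocol has $\delta\ge\frac1{32}\min\{1,rm/n\}$.*

*Proof.* In each group and for each defined $a_\ell$, put $(a_\ell,i)$ in $\mathcal B$ whenever client $i$ is absent from $(t_{\ell-1},t_\ell]$. Lemma 14 gives condition (a) of Lemma 12.

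On the event of Lemma 14, a solved group has $t_\ell\le K$ for some $\ell\ge N$, and hence $t_0<\dots<t_N\le K$. It therefore contributes at least $Z_N$ pairs, and different groups contribute different pairs.

That event, accuracy and $Z_N\ge m$ hold together with probability at least $1/4$. Lemma 13 then gives $|\mathcal B|\ge rm/2$, which is condition (b) with $h=rm$. ∎

### A.4 Proofs of Theorems 7(i), 9(i) and 10

For the lower bound in Theorem 10, take $r=m=1$ and the largest $N$ allowed by (4). If $E<N$, then $Z_N\ge1$, and Lemma 15 gives $\delta\ge1/(32n)$, a contradiction.

Now let the schedule be IID. Fix $m\le\chi$ and put
$$r=\lfloor64\delta n/m\rfloor+1.\tag{6}$$
Then $r\le n/2$ and $r\le65\chi/m$. Let $N$ be the largest integer allowed by (4), and suppose that $N\ge1$ and $K\le N/(8p_m)$.

Each of the $m$ slowest clients arrives at least $N$ times with probability at most $1/8$. By Markov's inequality, with probability at least $3/4$, at least $\lceil m/2\rceil$ of them arrive fewer than $N$ times. Each such client counts toward $Z_N$. Lemma 15 now gives
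$$\delta\ge\tfrac1{32}\min\{1,\tfrac{rm}{2n}\}>\delta.$$
Hence $K\ge N/(8p_m)$, which is also trivially true when $N=0$.

Under Assumption 5, the condition on $\epsilon$ ensures $N\ge1$, so $N\ge c\sqrt{m/\chi}/\epsilon$. Maximizing over $m$ proves Theorem 9(i).

Under Assumption 4, consider also the two instances $f_1=\frac\mu2\|x\pm e_1\|^2$ with $f_i=\frac\mu2\|x\|^2$ for $i>1$. No output is accurate for both, and the two runs agree unless client 1 arrives. Thus $Kp_1\ge1/2$. Combining the two bounds gives $K\ge c(N+1)/p_m$, and maximizing over $m$ proves Theorem 7(i). ∎

### A.5 Proof of Theorem 9(iii)

Fix $m\le\chi$, take $r$ from (6), and let $N=\lfloor1/(10^4r\epsilon^2)\rfloor\ge1$. Keep $s,\gamma,\eta,\omega$ and the terms *sees* and *carries*.

Let $A_g=A_{g,0}$. Draw uniformly random orthonormal $u_{g,\ell}$ and $\xi_{a,\ell}$ for $\ell\in[N]$ and $a\in A_g$. With $v_{a,\ell}=\gamma\xi_{a,\ell}-u_{g,\ell}$, define
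$$f_a(x)=3(\|x\|-1)_++\max_{\ell\le N}\big\{\langle v_{a,\ell},x\rangle+(N-\ell)\omega(x)\big\}.$$
Objectives outside the sets $A_g$ keep only the first term. Assumption 5 holds with $B=5$ and $R=1$.

Call $g$ solved if $\hat x$ sees $u_{g,N}$, and let $w=rs/n\in[1/4,1/2]$. Evaluating at $\sum u_{g,\ell}/\sqrt{rN}$ gives
$$f^\star\le-w\big((rN)^{-1/2}-6N\gamma\big).$$
If at most $r/2$ groups are solved, Cauchy–Schwarz bounds the sum of $\min_\ell\langle u_{g,\ell},\hat x\rangle$ over those groups by $\sqrt{r/(2N)}\|\hat x\|$. It follows that $f(\hat x)\ge-w((2rN)^{-1/2}+2\gamma)$. The gap is then at least $1/(16\sqrt{rN})>5\epsilon$. So an accurate output solves more than $r/2$ groups.

Pad every job to exactly $M$ queries. Call a client *short* if it delivers fewer than $N$ answers. For a short client $i$ and $a\in A_g$, replay $i$ on $f_a$ against the view, answering its $k$-th query with the maximum restricted to $\ell\le k$. Let $x_{i,a,1},x_{i,a,2},\dots$ list the queries of its delivered jobs, followed by $\hat x$. Two facts hold.

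- The point $x_{i,a,k}$ depends only on the $v_{a,\ell}$ with $\ell<k$ and on the view before client $i$ delivers a $k$-th answer.
- If this point sees no $u_{g,\ell}$ with $\ell\ge k$, then term $k$ strictly exceeds all later terms near it. The restricted answer is then the true one.

For each short $i$ and each $g$, take the least $k$, if any, such that some $x=x_{i,a',k}$ with $a'\in A_g$ sees some $u_{g,\ell}$ with $\ell\ge k$. Break ties by a fixed rule. Put $(a,i)$ in $\mathcal B$ whenever $a\in A_g$ and this $x$ carries $\xi_{a,\ell}$.

If $g$ is solved, such a $k$ exists. The vector $\gamma u_{g,\ell}+\sum_{a\in A_g}\xi_{a,\ell}$ is orthogonal to every $v$. By Lemma 11, a union bound and (5), every short client and solved group contribute a pair, except with probability at most $1/4$.

Suppose now that $\pi(a)=i$. By minimality of $k$, the first $k-1$ true answers of client $i$ are the restricted ones. So $x$ equals the corresponding point in the run where $i$ receives $k-1$ restricted answers and only zeros afterwards. In that run, the point is determined by vectors orthogonal to $\xi_{a,\ell}$. Lemma 11 and a union bound over $(a,a',k,\ell)$ give condition (a) of Lemma 12.

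If $K\le N/(8Mp_m)$, then at least $\lceil m/2\rceil$ clients are short with probability at least $3/4$, as in A.4. Condition (b) then holds with $h=r\lceil m/2\rceil$, and Lemma 12 contradicts (6). Hence $K\ge cm/(\chi p_mM\epsilon^2)$. Maximize over $m$. ∎

### A.6 Proof of Theorem 8

Let $\theta\in\{\pm1\}^n$ be uniform, and put $\beta^2=\sigma^2/(4Mp_1K)$. Take $f_a(x)=\frac\mu2\|x\|^2-\beta\theta_ax_a$, with noise $\mathcal N(0,\sigma^2)$ in coordinate $a$. Then $x^\star_a=\beta\theta_a/(n\mu)$.

Suppose client 1 holds $f_a$. It delivers at most $Mp_1K$ answers in expectation. Each contributes $2\beta^2/\sigma^2$ to the Kullback–Leibler divergence between the two values of $\theta_a$. By Pinsker's inequality, the two views are within total variation $1/2$, so $\Pr(\theta_a\hat x_a\le0)\ge1/4$.

By anonymity, this probability is at least $e^{-\rho}(1/4-\delta)\ge e^{-\rho}/8$ under the identity assignment. Summing over $a$ gives an expected squared error of at least $e^{-\rho}\beta^2/(8n\mu^2)$. Some fixed $\theta$ attains this bound. ∎

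## B Proofs of the upper bounds

### B.1 Preliminaries

Each $h_i$ is convex and $L$-smooth, with $\nabla h_i(0)=0$. For $C_0$ large, we have
$$\kappa_j\le\Gamma^2,\qquad N_jT\le\Gamma^2,\qquad\|\nabla H_v(x)\|\le nL\|x\|\le\Gamma^2\mu\|x\|,\qquad\|x_v(g)\|\le\|g\|/\lambda_j.$$

Let $G$ be $m$-strongly convex and $km$-smooth, with minimizer $x^G$. Define
$$\mathcal D_G(x)=\sqrt{2(G(x)-G(x^G))/m}.$$
Then $\mathcal D_G(x)\ge\|x-x^G\|$. Also $\mathcal D_G$ is $\sqrt k$-Lipschitz, because $\|\nabla G\|^2\le2km(G-G(x^G))$.

**Lemma 16.** *Run steps 1 and 4 of Solve from $x=z=0$, with $k$ in place of $\kappa_j$. Suppose each $x^+$ is within distance $\Delta$ of $y-\nabla G(y)/(km)$. After $t$ steps, both $x$ and $z$ are within $2ke^{-t/(2\sqrt k)}\|x^G\|+3k\Delta$ of $x^G$.*

*Proof.* Let $\mathcal L^2=\mathcal D_G(x)^2+\|z-x^G\|^2$. The standard potential inequality for Nesterov's method [4] states that an exact step, from any state, multiplies $\mathcal L^2$ by at most $1-1/\sqrt k$.

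The error moves each of $\mathcal D_G(x)$ and $z$ by at most $\sqrt k\Delta$. Thus $\mathcal L^+\le(1-\frac1{2\sqrt k})\mathcal L+\sqrt{2k}\,\Delta$. Iterate from $\mathcal L\le\sqrt{2k}\|x^G\|$. ∎

The next lemma uses the stability argument for regularized loss minimization [16].

**Lemma 17.** *Fix a node $v$ of depth $j<D$, the set $S_v$, and vectors $a,y$. Let $\Phi(x)=H_v(x)+\frac{\lambda_{j+1}}2\|x\|^2-\langle a,x\rangle$, with minimum $\Phi^\star$. Put $y^+=x_{vt}(a+\nabla H_{vt}(y)-\nabla H_v(y))$. Then, over the choice of $S_{vt}$,*
$$\mathbb E\,\Phi(y^+)-\Phi^\star\le\tfrac1{16}(\Phi(y)-\Phi^\star).$$

*Proof.* Write $w=w_j$, $w'=w_{j+1}$ and $\lambda=\lambda_{j+1}$, and let $y^\star$ minimize $\Phi$. Put $\ell_i(x)=h_i(x)-\langle\nabla h_i(y),x\rangle$. Then $\Phi=w\sum_{S_v}\ell_i+Q$ for a fixed $\lambda$-strongly convex quadratic $Q$, and $y^+$ minimizes $\Phi'=w'\sum_{S_{vt}}\ell_i+Q$. Hence $\mathbb E\Phi'(y^+)\le\mathbb E\Phi'(y^\star)=\Phi^\star$.

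Let $y^{i,0}$ and $y^{i,1}$ be the minimizers with $i$ forced out of and into $S_{vt}$. Conditioning on the membership of $i$ gives
$$\mathbb E[\Phi(y^+)-\Phi'(y^+)]=w\Big(1-\frac w{w'}\Big)\sum_{i\in S_v}\mathbb E[\ell_i(y^{i,0})-\ell_i(y^{i,1})].$$
Strong convexity gives $\|y^{i,0}-y^{i,1}\|\le\frac{w'}\lambda\|\nabla\ell_i(y^{i,0})\|$. By convexity, the difference inside the $i$-th expectation is at most $\frac{w'}\lambda\|\nabla\ell_i(y^{i,0})\|^2$.

The event $i\notin S_{vt}$ has probability $1-w/w'$, is independent of $y^{i,0}$, and implies $y^+=y^{i,0}$. Therefore
$$\mathbb E\Phi(y^+)-\Phi^\star\le\frac{w'}\lambda\,\mathbb E\Big[w\sum_{i\in S_v}\|\nabla h_i(y^+)-\nabla h_i(y)\|^2\Big].$$
Smoothness and convexity give $w\sum_{S_v}\|\nabla h_i(x)-\nabla h_i(y^\star)\|^2\le2L(\Phi(x)-\Phi^\star)$ for all $x$. So the right side is at most
$$\frac{4Lw'}\lambda\big(\mathbb E\Phi(y^+)-\Phi^\star+\Phi(y)-\Phi^\star\big).$$
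Since $4Lw'/\lambda\le1/17$, rearranging proves the claim. ∎

### B.2 Accuracy of the recursion

In this subsection, every round returns the sum over *all* clients. For the analysis, we also let a leaf with more than $T$ members return $x_v(g)$ exactly.

At an internal node, let Solve\* be the variant of Solve that replaces $y_T$ by the exact minimizer $y^\star$ of $\Phi$ before rounding. At a leaf, let Solve\* equal Solve. The point of this definition is that Solve\*$(v,g)$ does not depend on any set below $v$.

**Lemma 18.** *Let $v$ have depth $j$, and put $\varrho=\|g\|/\lambda_j$. Then Solve\*$(v,g)$ returns a point within $\varepsilon_j\varrho$ of $x_v(g)$. If $j<D$, every vector $a$ that it forms satisfies $\|a\|/\lambda_{j+1}\le5\Gamma^2\varrho$.*

*Proof.* Let $F$ be the objective in (2). At a leaf with at most $T$ members, $F$ is $\lambda_D$-strongly convex and $T\lambda_D$-smooth. Lemma 16 applies with $\Delta=0$.

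At an internal node, put $\nu=\lambda_{j+1}-\lambda_j$ and $G(y)=\min_xF(x)+\frac\nu2\|x-y\|^2$. This Moreau envelope is $\nu$-smooth and $(\nu/\kappa_j)$-strongly convex. Its minimizer is $x_v(g)$, and $y-\nabla G(y)/\nu=y^\star$. Lemma 16 applies with $\Delta\le\sqrt d\,\varepsilon_j\Gamma^{-4}\varrho$.

In both cases the final error is at most $(2\Gamma^2e^{-T/2}+3\Gamma^{-3/2}\varepsilon_j)\varrho\le\varepsilon_j\varrho$. Lemma 16 also gives $\|y\|\le4\Gamma^2\varrho$ throughout, which bounds $a$. ∎

**Lemma 19.** *Fix $v$ of depth $j$, the set $S_v$, and $g$. When run with the same shifts at $v$, Solve$(v,g)$ and Solve\*$(v,g)$ return different points with probability at most $\Gamma^{-3j-1}$.*

*Proof.* We use downward induction on $j$. The claim is trivial for leaves and for $g=0$.

Run Solve\*$(v,g)$. Its $N_j$ vectors $a$ are independent of the sets below $v$. For each of them, consider the inner loop with Solve\* at the children. Then $y_{t-1}$ is independent of $S_{vt}$.

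Write $A=\|a\|/\lambda_{j+1}\ge\|y^\star\|$ and $\mathcal D=\mathcal D_\Phi$, taking $m=\lambda_{j+1}$. The function $\mathcal D$ is $2\Gamma$-Lipschitz. The input to child $t$ has norm at most $3\Gamma^2\lambda_{j+1}(A+\mathcal D(y_{t-1}))$. Lemmas 17 and 18 and Jensen's inequality give, conditionally on $a$,
$$\mathbb E\mathcal D(y_t)\le\big(\tfrac14+6\Gamma^3\varepsilon_{j+1}\big)\mathbb E\mathcal D(y_{t-1})+6\Gamma^3\varepsilon_{j+1}A .$$
The contraction factor is at most $1/2$, and $\mathcal D(0)\le2\Gamma A$. Hence
$$\mathbb E\|y_T-y^\star\|\le13\Gamma^3\varepsilon_{j+1}A\le\Gamma^6\varepsilon_{j+1}\varrho.$$

A freshly shifted grid rounds two points differently with probability at most their $\ell_1$ distance divided by its width. So $y_T$ and $y^\star$ are rounded differently with probability at most $\Gamma^{11}\varepsilon_{j+1}/\varepsilon_j=\Gamma^{-10j-4}$.

Given $S_{vt}$, each of these inputs to child $vt$ is independent of the sets below $vt$ and of the shifts used in that call. By induction, Solve and Solve\* disagree on it with probability at most $\Gamma^{-3j-4}$.

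If no rounding mismatch and no disagreement occurs, the true execution follows the ideal one call by call. A union bound gives failure probability at most
$$N_jT\,\Gamma^{-3j-4}+N_j\Gamma^{-10j-4}\le\Gamma^{-3j-1}.\qquad∎$$

### B.3 Proof of Theorem 7(ii)

*Anonymity.* Fix the schedule, which fixes the sets $I_j$. Consider the ideal execution in which rounds close by the same rule but release sums over all clients. Its view depends only on the schedule, the shifts, and the multiset of pairs (objective, membership pattern). The patterns are IID across clients, so the law of this view is invariant under permutations of the objectives.

The true view equals the ideal one unless a client of some $I_j$ belongs to a set of depth $j$. A client belongs to a given set of depth $j$ with probability $1/(nw_j)$, and $m_0=0$. The exceptional probability is thus at most
$$\sum_{j=1}^D\frac{T^jm_j}{nw_j}\le\frac\delta2.$$
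By the triangle inequality, any two assignments give views within total variation $\delta$.

*Accuracy.* The size of each leaf set is binomial with mean $1$. Some leaf therefore has more than $T$ members with probability at most $T^D/T!\le1/80$. By Lemmas 18 and 19, except with total probability $\delta/2+1/80+1/\Gamma\le1/20$, the final output satisfies
$$\|\hat x-x^\star\|\le\varepsilon_0\|\nabla f(0)\|/\mu\le\Gamma^{-5}\kappa\|x^\star\|\le\epsilon\|x^\star\|.$$

*Time.* By Chernoff bounds, with probability at least $9/10$, the $T$-th arrival of every client $i$ lies in $[T/(2p_i),3T/p_i]$. Assume this holds.

For $i\notin I_j$, the set $I_j\cup\{i\}$ contains a client with arrival probability at least $p_{m_j+1}$. That client's $T$-th arrival is no earlier than that of $i$, so $p_i\ge p_{m_j+1}/6$. A level-$j$ round is over once all clients outside $I_j$ have arrived twice. Given the past, its expected length is thus at most $C\Lambda/p_{m_j+1}$.

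We have $b^j/(4DT^j)\le m_j+1\le\chi$. The first inequality is trivial if $j=0$ or $\chi=1$, and otherwise follows from $\delta n\ge\chi/2$. By the definition of $q_\delta$,
$$\frac1{p_{m_j+1}}\le\min\Big\{\frac1{p_1},\ q_\delta\sqrt{4DT^jb^{D-j}}\Big\}.$$
Since the product of the $\kappa_j$ with $j<D$ telescopes, the number of level-$j$ rounds is at most
$$(2T^2)^{j+1}\sqrt{\lambda_{\min\{j+1,D\}}/\mu}\le(2T^2)^{j+1}\Big(1+\sqrt{68D\kappa\,b^{j+1-D}}\Big).$$
Multiplying and summing over $j$, the expected total time is at most $T^{CD}(1/p_1+q_\delta\sqrt{\kappa b})$.

Finally, $T\le\Lambda^C$ and $\log b=(\log\chi)/D$. The choice of $D$ therefore gives $10\,T^{CD}\sqrt b\le\Xi$ for a suitable constant in (3). By Markov's inequality, SHADE finishes within the stated horizon except with a further probability $1/10$. If it does not finish, it outputs $0$. The failure probabilities sum to at most $1/4$. ∎

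### B.4 Proofs of Theorem 9(ii) and the converse in Theorem 10

Let $f_i^\alpha$ be the Moreau envelope of $f_i$ with $\alpha=\epsilon R/B$. It is $(1/\alpha)$-smooth, one proximal query gives its gradient, and $f_i-\epsilon BR/2\le f_i^\alpha\le f_i$.

Put $\tilde f_i=f_i^\alpha+\frac\mu2\|x\|^2$ with $\mu=\epsilon B/(2R)$, so that $\kappa=1+2/\epsilon^2$. Their average $\tilde f$ has minimum at most $f^\star+\epsilon BR/4$. Consequently, its minimizer has squared norm at most $3R^2$.

Run SHADE on the $\tilde f_i$ with accuracy $\epsilon/4$. By smoothness, $\tilde f(\hat x)-\min\tilde f\le\epsilon BR/4$, and so $f(\hat x)-f^\star\le\epsilon BR$. Since $1/p_1\le q_\delta\sqrt\chi\le q_\delta/\epsilon$, Theorem 7(ii) gives Theorem 9(ii).

For Theorem 10, a round that waits for every client takes at most two epochs and releases a permutation-invariant sum. Under Assumption 4, restarted accelerated gradient descent halves the distance to $x^\star$ every $C\sqrt\kappa$ rounds. Under Assumption 5, $N$ accelerated steps on the average of the $f_i^\alpha$ come within $2R^2/(\alpha N^2)$ of its value at $x^\star$ [4]. Thus $N=\lceil2/\epsilon\rceil$ rounds suffice. ∎
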